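# A Short Proof of the Regret Bound for Reinforcement Learning with Policy Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RLPA algorithm of Azar, Lazaric and Brunskill competes with the best of $m$ given policies in an unknown Markov decision process. We give a short proof of its $\widetilde O(\sqrt{mT})$ regret bound, using one deterministic invariant and one martingale. For the logarithmic span function that its authors recommend, we obtain the published bound over the whole published range of horizons, without its last term. For an arbitrary span function we obtain the same bound plus a start-up cost. An example shows that this cost, which the published statement omits, cannot be removed in general.

## 1 Introduction

An agent entering an unknown environment often has a few candidate policies at hand, and would like to earn nearly as much as the best of them. The candidates must be tried along a single trajectory, so each one inherits the state left by the previous one. Azar, Lazaric and Brunskill [2] designed RLPA for this problem. The algorithm guesses the bias span $H^+$ of the best policy through an increasing function $f$. Their main result [2, Thm. 1] states that for $T\ge T^+=f^{-1}(H^+)$, with probability at least $1-\delta$, the regret is at most

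$$
24(f(T)+1)\sqrt{3Tm\log(T/\delta)}+\sqrt T+6f(T)\,m\,(\log_2T^++2\log_2T). \tag{1}
$$

The proof in [2] is the only one we know. It passes through four probabilistic lemmas, on concentration, survival of the best policy, optimism, and the number of episodes. It then needs a separate estimate for episodes in which the confidence intervals fail. For that estimate it refers to the method of [5] and omits the details.

Our proof reverses the order of the argument. We first show, on every trajectory, that the cost of switching policies is at most a third of the statistical error that the algorithm already allows for. The confidence width is then a single square-root term up to a factor $4/3$, and one martingale inequality is all the probability that is needed. There is no high-probability count of trials or episodes, no accounting for failed intervals, and no second regret term to carry along.

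We prove (1) for all $T\ge T^+$ when $f=\log$, the choice recommended and used in [2], and more generally whenever $f(x^2)\le 2f(x)+1$. For every other $f$ we prove (1) with $3T^+$ added, and (1) itself once $T\ge (T^+)^2$. A correction is unavoidable: Sec. 4.2 shows that (1) can fail at $T=T^+$ if $f$ is unrestricted.

## 2 Preliminaries

We are given a Markov decision process (MDP) with rewards in $[0,1]$, an arbitrary initial state, and a set $\Pi$ of $m$ policies. We work under the assumption of [2].

**Assumption 1.** Some $\pi^+\in\Pi$ is unichain, has a bias function $\lambda$ of finite span $H^+=\sup\lambda-\inf\lambda$, and has an average reward $\mu^+$ that no policy in $\Pi$ exceeds from any state.

The bias function satisfies, in every state $s$,

$$
\mathbb E\,[\,r+\lambda(s')\mid s\,]=\mu^++\lambda(s), \tag{2}
$$

where $r$ and $s'$ are the reward and next state under $\pi^+$. The regret after $T$ steps is $\Delta_T=\sum_{t=1}^T(\mu^+-r_t)$.

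The only external result we use is the Azuma–Hoeffding inequality [4, Lem. A.7]. Let $X_1,X_2,\dots$ be martingale differences, each lying in an interval of length $L$ determined by the past. Then for all $N\ge1$ and $u>0$,

$$
\mathbb P\big(|X_1+\dots+X_N|>u\big)\le 2\exp\!\big(-2u^2/(NL^2)\big). \tag{3}
$$

## 3 Algorithm

RLPA takes a confidence level $\delta\in(0,1)$ and a nondecreasing function $f:[1,\infty)\to[0,\infty)$. Let $t$ be the number of steps taken so far, and put

$$
\ell_t=\log\frac{2\max(t,1)}{\delta},\qquad \varepsilon_t(x)=\sqrt{\frac{48\,\ell_t}{x}}.
$$

Each policy has a sample counter $n$, an episode counter $K$, a total reward $R$ and an estimate $\hat\mu$. Initially $n=K=1$ and $R=\hat\mu=0$. Given the current guess $\widehat H$ of the span, the confidence width of the policy is

$$
w_t(x)=(\widehat H+1)\,\varepsilon_t(x)+\widehat H\,K/x .
$$

The algorithm runs *trials* $i=0,1,2,\dots$. Trial $i$ sets $\widehat H=f(2^i)$, makes all policies active, and has a budget of $2^i+1$ steps. It repeats the following *episode* until the budget is spent or no policy is active.

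1. **Select.** Compute $c=w_t(n)$ for each active policy, and choose one that maximizes $\hat\mu+c$. Set $v=1$.
2. **Run.** While budget remains, $v<n$, and
$$
\hat\mu-\frac{R}{n+v}\le c+w_t(n+v), \tag{4}
$$
take one step with the chosen policy, add the reward to $R$, and increase $t$ and $v$ by one.
3. **Update.** Increase $K$ by one, and deactivate the policy if (4) now fails. Set $n\leftarrow n+v$ and then $\hat\mu\leftarrow R/n$.

This is Algorithm 1 of [2] with two conventions made explicit: the maximum is over active policies, and $t=0$ is read as $t=1$ inside the logarithm. The test (4) always holds at $v=1$, so only the first episode of each policy is empty.

Because $v$ starts at one, each episode adds to $n$ its length plus one. Hence, between episodes, a policy that has taken $N$ steps satisfies

$$
n=N+K. \tag{5}
$$

Similarly, a policy about to take its $N$-th step has $n+v=N+K$ and $v<n$, so at that moment

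$$
N\le n+v\le 2n. \tag{6}
$$

## 4 Regret Analysis

We prove two lemmas and then the regret bound. The first lemma is deterministic. Its point is that the test (4) cannot end an episode in fewer than about $\sqrt n$ steps, whatever the policy does.

**Lemma 1.** *Between episodes, every policy satisfies $K/n\le\varepsilon_t(n)/3$.*

*Proof.* Let $J$ be one plus the number of trials that have spent their whole budget. The budgets are $2,3,5,\dots$, so $2^{J-1}\le\max(t,1)$ and $J\le\ell_t/\log2\le\frac{16}{9}\ell_t$. It therefore suffices to prove the invariant

$$
K^2\le 3nJ .
$$

It holds initially, and episodes of other policies cannot break it. An episode of this policy raises the left side by $2K+1\le3K$, so we check that it raises $nJ$ by at least $K$. Recall from (5) that $K\le n$. The episode can end in three ways.

- *The budget is spent.* Then $J$ grows by one, so $nJ$ grows by at least $n\ge K$.
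- *The counter $v$ reaches $n$.* Then $nJ$ grows by at least $v=n\ge K$.
- *The test (4) fails.* Its left side is at most $v/n$, since $R\ge n\hat\mu$ and $\hat\mu\le1$. Its right side is at least $c\ge\sqrt{3/n}$. Thus $v\ge\sqrt{3n}$, and $nJ$ grows by at least $vJ\ge\sqrt{3nJ}\ge K$. ∎

The quantity $x\,\varepsilon_t(x)$ is nondecreasing in $x$ and $t$. Lemma 1 therefore gives, throughout the Select and Run stages,

$$
w_t(x)\le\tfrac43(\widehat H+1)\,\varepsilon_t(x)\qquad\text{for all }x\ge n. \tag{7}
$$

The second lemma is the only place where probability enters.

**Lemma 2.** *With probability at least $1-\delta$, at all times between episodes, the policy $\pi^+$ satisfies*
$$
|\hat\mu-\mu^+|\le\tfrac12(H^++1)\,\varepsilon_t(n).
$$

*Proof.* If the $j$-th step of $\pi^+$ leads from $s$ to $s'$ with reward $r$, let
$$
X_j=r+\lambda(s')-\lambda(s)-\mu^+ .
$$
If there is no such step, let $X_j=0$. Given the whole history before that step, $X_j$ has mean zero by (2) and lies in an interval of length $H^++1$. By (3), the inequality
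$$
|X_1+\dots+X_N|\le(H^++1)\sqrt{N\ell_N}
$$
fails with probability at most $2e^{-2\ell_N}=\delta^2/(2N^2)$. These probabilities sum to less than $\delta$, so assume that it holds for every $N$.

Consider a time between episodes at which $\pi^+$ has taken $N$ steps. The $\lambda$ terms telescope within each of its episodes, so $R-N\mu^+$ differs from $X_1+\dots+X_N$ by at most $KH^+$. Using (5) and $N\le\min(n,t)$, we get
$$
|R-n\mu^+|\le(H^++1)\big(\sqrt{n\ell_t}+K\big).
$$
Divide by $n$. The claim follows from $\sqrt{\ell_t/n}\le\varepsilon_t(n)/6$ and Lemma 1. ∎

### 4.1 Gap-Independent Bound

**Theorem 1.** *Let Assumption 1 hold, and let $\tau\ge1$ satisfy $2f(\tau)+1\ge H^+$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$
\Delta_T\le21\,(f(T)+1)\sqrt{3Tm\log(2T/\delta)}+3\tau .
$$

*Proof.* Work on the event of Lemma 2 and fix $T$. Call trial $i$ *good* if $\tau\le2^i\le T$. In a good trial,
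$$
\tfrac12(H^++1)\le\widehat H+1\le f(T)+1 .
$$

*Step 1: good trials are optimistic.* By Lemma 2, the estimate of $\pi^+$ is within its width $c$ of $\mu^+$ at every selection in a good trial. After an episode of $\pi^+$, the new estimate $R/(n+v)$ is likewise within $w_t(n+v)$ of $\mu^+$. By the triangle inequality (4) holds at the update, so $\pi^+$ stays active. Hence the trial spends its whole budget, and every policy it selects satisfies
$$
\hat\mu+c\ge\mu^+. \tag{8}
$$

*Step 2: at most $3\tau$ of the first $T$ steps lie outside good trials.* Let $a$ be the least integer with $2^a\ge\tau$, so that $2^a<2\tau$. If no trial is good, then $T<2\tau$. Otherwise the good trials $a,\dots,b$ form a block of at least $2^{b+1}-2^a>T-2\tau$ consecutive steps, preceded by at most $2^a-1+a<3\tau$ steps. If the block reaches step $T$, only the preceding steps are missed. If it ends earlier, fewer than $2\tau$ steps are missed.

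*Step 3: one test bounds the regret of a policy.* For each $\pi\in\Pi$, consider the last of the first $T$ steps at which $\pi$ is played in a good trial. Let this be its $N$-th step overall, and write $N_\pi=N$. If there is no such step, put $N_\pi=0$.

The test (4) held just before this step. With the values of the variables at that moment, (6) shows that the average of the first $N$ rewards of $\pi$ is at least $R/(n+v)$. Moreover,
$$
\mu^+-\frac{R}{n+v}\;\le\;2c+w_t(n+v)\;\le\;\tfrac43\,(2\sqrt2+1)\,(f(T)+1)\,\varepsilon_T(N).
$$
The first inequality combines (8) and (4). The second uses (7) with $n\ge N/2$ and $n+v\ge N$. Since $N\varepsilon_T(N)=4\sqrt{3N\ell_T}$ and $\frac{16}{3}(2\sqrt2+1)<21$, the first $N_\pi$ steps of $\pi$ contribute at most $21(f(T)+1)\sqrt{3N_\pi\ell_T}$ to the regret.

Finally, $\sum_\pi\sqrt{N_\pi}\le\sqrt{mT}$ by the Cauchy–Schwarz inequality. Every step not yet counted lies outside the good trials and contributes at most one, so Step 2 completes the proof. ∎

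The published form follows by comparing constants.

**Corollary 1.** *On the event of Theorem 1, for all $T\ge\tau^2$,*
$$
\Delta_T\le24\,(f(T)+1)\sqrt{3Tm\log(T/\delta)}+\sqrt T. \tag{9}
$$
*For all other $T$, (9) holds with $3\tau$ added. In particular:*

*(a) If $f(x^2)\le2f(x)+1$ for all $x\ge1$, as is the case for $f=\log$, then (1) holds for all $T\ge T^+$.*

*(b) For any $f$, (1) holds for all $T\ge(T^+)^2$, and it holds for all $T$ with $3T^+$ added.*

*Proof.* For $T<64$ the right side of (9) is at least $T$. For $T\ge64$ we have $\log(2T/\delta)\le\frac76\log(T/\delta)$ and $21\sqrt{7/6}<23$, so
$$
\Delta_T\le23\,(f(T)+1)\sqrt{3Tm\log(T/\delta)}+3\tau .
$$
If also $T\ge\tau^2$, then $3\tau\le3\sqrt T\le\sqrt{3T\log(T/\delta)}$, which gives (9). The right side of (9) is at most (1). Take $\tau=\sqrt{T^+}$ for (a) and $\tau=T^+$ for (b). ∎

The proof never needs a poor policy to be deactivated. The episode count in [2, Lem. 4] does: it relies on a policy being removed whenever the test stops its episode. In the published pseudocode, however, $K$ is increased before the test is repeated, so removal need not follow. Our argument is valid with these two operations in either order.

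### 4.2 Necessity of the Start-Up Term

The proof above is complete. The following example explains why part (b) of Corollary 1 differs from the published statement.

**Proposition 1.** *Let $H$ and $U$ be positive integers with $f(U)\le1$ and $H\ge3000\,\ell_U$. There is a deterministic MDP with two policies, satisfying Assumption 1 with $H^+=H$, on which $\Delta_T\ge U/2$ for all $T\ge U$.*

*Proof.* The states are $0,\dots,H$, and the initial state is $0$. Policy $\pi_1$ always earns $\frac12$ and moves to $0$. Policy $\pi_2$ moves from $s$ to $\min(s+1,H)$, earning $1$ if $s=H$ and $0$ otherwise. Thus $\pi^+=\pi_2$, $\mu^+=1$ and $\lambda(s)=s$.

By (5) and Lemma 1, policy $\pi_1$ satisfies $|\hat\mu-\frac12|=K/(2n)\le\varepsilon_t(n)$ between episodes. As in Step 1, it is never deactivated, and every selected policy has $\hat\mu+c\ge\frac12$. Every trial spends its budget, so the first $U$ steps lie in trials with $2^i\le U$, where $\widehat H\le1$.

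Suppose that $\pi_2$ took its $H$-th step among the first $U$ steps. At the start of that episode it had $\hat\mu=0$, and $n\ge H/2$ by (6). Then (7) gives
$$
\hat\mu+c\le\tfrac83\sqrt{96\,\ell_U/H}<\tfrac12,
$$
a contradiction. So each of the first $U$ steps has regret at least $\frac12$, and no later step has negative regret. ∎

Fix $\delta$, let $H$ be large, and take $f(x)=x/H^4$ and $U=H^4$. At $T=T^+=H^5$ the regret is at least $H^4/2$, whereas (1) is $O(H^{7/2}\sqrt{\log H})$. Thus (1) is false for unrestricted increasing $f$.

The order of the correction is also right. Take $U=H^3$ and any increasing $f$ with $f(U)=1$ and $f(2U)=H$. At $T=T^+=2U$ the regret is at least $T^+/4$, whereas (1) is $o(T^+)$.

## 5 Related Work

The closest work is [2], from which we take the problem and the algorithm. Three ideas in our proof also appear there: expressing rewards through the bias function, protecting $\pi^+$ by the triangle inequality, and combining optimism with the stopping test before applying Cauchy–Schwarz. Its authors remark as well that episodes of length $\sqrt n$ would hardly affect the rate of estimation, which is close in spirit to Lemma 1. What we add is the deterministic invariant, the resulting reduction to one event and one error term, and the treatment of the early trials, including the lower bound.

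Optimistic selection is standard for bandits [3], and doubling episodes and martingales built from value functions are used in the analysis of UCRL2 [5]. Talvitie and Singh [10] studied selection among given policies earlier. Maillard et al. [6] use a test on collected rewards to choose among state representations.

Among later papers, Mazumdar et al. [8] analyze an upper-confidence rule for expert policies, assuming that each one induces an irreducible aperiodic chain. Regret balancing [1, 9] selects among learning algorithms, and Masoumian and Wright [7] extend it to average-reward problems with a known bound on the span. Our Step 3, which looks only at the last test passed, follows the same pattern as the analysis in [9]. These papers concern other algorithms and do not prove (1).

## 6 Future Work and Conclusion

The gap-independent bound for RLPA follows from the invariant $K^2\le3nJ$, one martingale for the best policy, and the last test that each policy passes. We have not treated the gap-dependent bound [2, Thm. 2], which makes further assumptions on all the policies. We also have not determined exactly which span functions satisfy (1) for every $T\ge T^+$. Corollary 1 gives a class that contains the logarithm, and Proposition 1 shows that some must be excluded.
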